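# Embodied Opinion Dynamics with the Optimal Worst-Case Reaction Exponent among Smooth Dissipative Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how quickly a smooth dynamical system can be guaranteed to follow weak evidence, such as a neighboring driver's slight willingness to yield. The reaction time $T(\beta)$ is the time after which evidence of size at least $\beta$ forces the corresponding decision, in the worst case over initial states and time-varying evidence. We prove that every smooth, time-invariant, dissipative system with $n$ states and $m\le n$ decisions has $T(\beta)\ge\beta^{-1/q+o(1)}$ as $\beta\to0$, where $q=\lfloor n/m\rfloor$. Bifurcations, spiking and chaos are all allowed. An explicit opinion dynamics attains $O(\beta^{-1/q})$ for all $\beta$ at once. For lane merging by a double-integrator vehicle without input limits, a safe controller uses the four physical states as part of the opinion. With $n_o$ internal states, this improves the optimal exponent from $1/n_o$ to $1/(n_o+4)$. The lower bound rests on an existence theorem for slow solutions, valid for most starting times, in which nonzero topological degree replaces hyperbolicity.

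## 1. Introduction

A decision-maker in a changing environment must respond to weak evidence and must be able to reverse an earlier choice. Nonlinear opinion dynamics pursue both goals by operating near a bifurcation (Bizyaeva et al., 2023; Leonard et al., 2024). Cathcart et al. (2024) observe that speed and flexibility compete in these models, and introduce spiking to reconcile them.

A related line of work, motivated by embodied choice in animals (Lepora and Pezzulo, 2015), couples the decision to the motion that executes it. Reverdy and Koditschek (2018) use such a coupling to schedule recurrent tasks. Wang et al. (2026) study when delaying an embodied choice is optimal. Sinhmar et al. (2026) obtain finite-time conflict resolution for cooperative agents in generic encounters. Tang and Xing (2026) consider a vehicle merging next to a non-cooperative neighbor that repeatedly changes its intention. They ask how the advantages of opinion dynamics can be made systematic in closed loop, with formal performance guarantees.

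The time-scale separation argument of Tang and Xing applies away from the bifurcation point, so it does not cover a change of mind. More generally, the works above analyze particular models and do not identify the best reaction time that any model can guarantee. The classical limitation for arbitrary continuous systems is that decision times are unbounded (Marino, 1981; Lamport, 2012). Quantified by Grönwall's inequality, it gives a bound of order $\log(1/\beta)$, which is also the time needed to leave an unstable neutral state.

This paper shows that the true worst-case law for smooth dissipative systems is a power of $\beta$, with an exponent fixed by the number of states. The contributions are:

1. We design a smooth opinion dynamics with $q$ states that follows evidence of size $\beta$ within time $O(\beta^{-1/q})$, from every initial state and without tuning to $\beta$ (Theorem 1).
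2. We prove that no smooth, time-invariant, dissipative system has a better exponent, and that several decisions cannot profitably share states (Theorem 3). The main tool is a slow-solution theorem that allows arbitrarily degenerate equilibria (Theorem 4).
3. We embody the design in a safe merging controller for a double integrator. For the reaction exponent, the body is worth exactly four opinion states (Theorem 2 and Corollary 1).

Several ingredients have earlier sources. Amplification by feedforward chains is well known (Ganguli et al., 2008; Goldman, 2009). Slow solutions are classical under normal hyperbolicity (Fenichel, 1979) and near specific singularities (Krupa and Szmolyan, 2001). Recognizing them by small time derivatives is the principle of Kreiss (1979). We also use Perron's unitary triangularization of linear differential equations, and Yomdin's method of replacing smooth functions by polynomials on small boxes (Yomdin and Comte, 2004). To our knowledge, the lower bound and the slow-solution theorem are new.

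Section 2 states the problem and Section 3 gives the design. Section 4 proves its optimality, Section 5 discusses examples, and Section 6 concludes.

## 2. Vehicle Model and Problem Formulation

### 2.1 Vehicle model

Following Tang and Xing (2026), we describe the front axle of the ego vehicle by

$$\dot p=v,\qquad \dot v=u,\qquad p,v,u\in\mathbb R^2. \tag{1}$$

The inputs of a kinematic bicycle can be recovered from $u$ while the rear speed is nonzero and the steering angle is less than $\pi/2$ in magnitude. Our vehicle results concern (1), without input limits.

Let $\rho$ and $\eta$ be the longitudinal and lateral unit vectors of the road. Vehicles 1 and 2 move on the line $\eta^\top p=0$, with gap $g=\rho^\top(p_1-p_2)$. The ego vehicle is safe if $\|p-p_j\|>r$ for $j=1,2$. Its own lane is the line $\eta^\top p=r^\eta>r$. Given a required gap $g^*$, the evidence in favor of merging is $b=\tanh(g-g^*)$.

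### 2.2 Problem formulation

A *decision system* is

$$\dot x=F(x,b,\dot b,\ddot b),\qquad y=h(x), \tag{2}$$

with state $x\in\mathbb R^n$, evidence $b\in\mathbb R^m$ and output $y\in\mathbb R^m$, where $1\le m\le n$. The state may contain both opinions and physical variables. The derivatives of $b$ allow a controller to use the neighbors' velocities and accelerations. Decision $i$ is "yes" if $y_i\ge1$ and "no" if $y_i\le-1$.

**Definition 1.** Let $K$ be a set of initial states and let $0<\beta\le1$. The *reaction time* $T(\beta)\in[0,\infty]$ is the infimum of all $T$ such that

$$t\ge T\ \text{ and }\ sb_i\ge\beta\text{ on }[0,t]\quad\Longrightarrow\quad sy_i(t)\ge1 .$$

This must hold for every $i$, every $s\in\{-1,1\}$, every $x(0)\in K$, and every $C^2$ signal for which the components of $b,\dot b,\ddot b$ are bounded by one in magnitude.

Write $F_0=F(\cdot,0,0,0)$.

**Assumption 1** (with constants $k\in\mathbb N$ and $L\ge1$).

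1. $F$ and $h$ have $C^k$ norm at most $L$ on the $1/L$-neighborhoods of $K\times\{0\}$ and $K$, respectively.
2. $K\subset[-L,L]^n$ is compact, $\|F_0\|\ge1/L$ on $\partial K$, and the Brouwer degree $\deg(F_0,\operatorname{int}K,0)$ is nonzero.

Item 1) limits the gains. It permits singular barrier terms away from $K$. Item 2) holds in the usual situations, as the next standard lemma shows. Call (2) *dissipative* if the flow $\Phi_t$ of $F_0$ is forward complete and there is $R>0$ such that, for each bounded set $\Omega$, $\Phi_t(\Omega)\subset\{\|x\|\le R\}$ for all large $t$.

**Lemma 1.** *Let $F_0$ be smooth. Item 2) holds for some $L$ in each of these cases:*

1. *$K$ is compact, convex and forward invariant under $F_0$, has nonempty interior, and has no equilibrium on its boundary.*
2. *The system is dissipative and $K=\{\|x\|\le 2R\}$.*

*Proof.* In case 1), take an interior point $x_c$. For $0<\theta\le1$, the vector $(1-\theta)F_0(x)+\theta(x_c-x)$ has negative inner product with every outer normal at $x\in\partial K$. It is also nonzero for $\theta=0$. The degree is therefore $(-1)^n$.

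In case 2), no equilibrium or periodic orbit meets $\partial K$. Hence $(\Phi_t(x)-x)/t$ is a homotopy from $F_0$ without zeros on $\partial K$. For large $t$, this field is homotopic to $-x$, so the degree is again $(-1)^n$. ∎

The problem is to find the smallest growth exponent of $T(\beta)$ as $\beta\to0$ under Assumption 1, and a safe merging controller that attains it.

## 3. Proposed Framework Design

Choose a smooth even function $\alpha:\mathbb R\to[0,\infty)$ that vanishes on $[-1,1]$ and satisfies $\alpha(a)=a^2$ for $|a|\ge2$. In particular, $\alpha(a)\ge a^2-4$. The opinion dynamics is

$$\dot z_j=z_{j-1}-\alpha(z_q)\,z_j,\qquad j=1,\dots,q,\qquad z_0:=b, \tag{3}$$

with output $z_q$. While the agent is undecided, (3) is a chain of integrators. Once it has decided, all stages forget at a common rate. This prevents old evidence from accumulating while preserving the chain structure.

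**Theorem 1.** *There is a constant $C_q$ such that the following hold for every $z(0)\in\mathbb R^q$, every measurable $b$ with $|b|\le1$, and $s\in\{-1,1\}$:*

1. *The solution exists for all $t\ge0$, and $\|z(t)\|\le C_q$ for $t\ge1$.*
2. *The set $\{sz_j\ge0\text{ for all }j,\ sz_q\ge1\}$ is forward invariant while $sb\ge0$.*
3. *If $sb\ge\beta>0$ on $[0,t]$ and $t\ge C_q\beta^{-1/q}$, then $sz_q(t)\ge1$.*

*Proof.* By symmetry take $s=1$. Constants $C$ depend only on $q$. Define

$$E(t)=\exp\int_0^t\alpha(z_q),\qquad Y=Ez_q .$$

Then $E$ is nondecreasing, and (3) gives

$$Y^{(j)}=Ez_{q-j}\quad(0\le j<q),\qquad Y^{(q)}=Eb. \tag{4}$$

*Proof of item 1):* Global existence follows from $\frac{d}{dt}\|z\|^2\le2\|z\|(\|z\|+1)$. Moreover,

$$\tfrac{d}{dt}E^2=2\alpha(z_q)E^2\ge2Y^2-8E^2,$$

so $2\int_0^1Y^2\le9E(1)^2$. Since $|Y^{(q)}|\le E(1)$ on $[0,1]$, the Taylor polynomial of $Y$ at $t=1$ of degree $q-1$ has $L^2[0,1]$ norm at most $4E(1)$. Its coefficients are thus bounded by $CE(1)$, and (4) gives $\|z(1)\|\le C$. Shifting time gives the same bound for every $t\ge1$.

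*Proof of item 2):* By (4), nonnegativity of all the $z_j$ persists while $b\ge0$. Whenever $|z_q|\le1$, we then have $\dot z_q=z_{q-1}\ge0$. Hence $z_q$ cannot fall below one.

*Proof of item 3):* Put $\theta=\beta^{-1/q}\ge1$. After discarding one unit of time, we may assume $\|z\|\le C$ from time zero. Then $|Y|\le CE(\theta)$ on $[0,\theta]$.

Let $Q$ be the polynomial of degree less than $q$ that interpolates $Y$ at $\theta/q,2\theta/q,\dots,\theta$. Lagrange's formula gives

$$|Q^{(j)}(a\theta)|\le CE(\theta)\,\theta^{-j}a^{q-1-j}\qquad(a\ge1,\ j<q).$$

By Rolle's theorem, there are times $t_{q-1}\le\dots\le t_0=\theta$ with $(Y-Q)^{(j)}(t_j)=0$. Since $(Y-Q)^{(q)}\ge0$, downward induction shows that $(Y-Q)^{(j)}\ge0$ after $t_j$. After time $\theta$ we also have $(Y-Q)^{(q)}\ge\theta^{-q}E(\theta)$. Therefore

$$Y^{(j)}(a\theta)\ge E(\theta)\,\theta^{-j}\left[\frac{(a-1)^{q-j}}{(q-j)!}-Ca^{q-1-j}\right].$$

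Choose $a$, depending only on $q$, so that all these brackets are positive. From time $a\theta$ on, all the $z_j$ are nonnegative.

Until $z_q$ reaches one, the leak vanishes and $z_q(t)\ge\beta(t-a\theta)^q/q!$. So $z_q$ reaches one by time $(a+q)\theta$, and item 2) keeps it at or above one. ∎

For $m$ decisions and $n$ states, use $m$ copies of (3) with $q=\lfloor n/m\rfloor$, and let any remaining states decay exponentially. This system is smooth and dissipative, and has $T(\beta)\le C_q\beta^{-1/q}$.

Next, the opinion is embodied. Suppose the controller has $n_o\ge0$ internal states $z_1,\dots,z_{n_o}$, and put $n=n_o+4$. Define

$$\Psi(a,c)=-\rho\,(r^\rho+\tanh a)+\eta\,\frac{r^\eta}{2}\big(1-\tanh(k_wc)\big),$$

where $r^\rho\ge r+1$ and $k_w>0$ satisfies $r^\eta(1+\tanh k_w)/2>r$. This is a diffeomorphism of $\mathbb R^2$ onto an open rectangle $\mathcal B$ that spans the two lanes behind Vehicle 1. The relations

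$$p-p_1=\Psi(z_{n-2},z_n),\qquad z_{j-1}=\dot z_j+\alpha(z_n)z_j\quad(j=n-2,\ n)$$

define $z_{n-3},\dots,z_n$ as smooth coordinates for $(p-p_1,v-v_1)\in\mathcal B\times\mathbb R^2$.

Let the internal states obey the first $n_o$ equations of (3) with $q=n$, and apply

$$u=u_1+\frac{d^2}{dt^2}\Psi(z_{n-2},z_n), \tag{5}$$

with the derivative evaluated along (3). That derivative is a smooth function of $(z,b)$. As in Tang and Xing (2026), the acceleration $u_1$ of Vehicle 1 is used as feedforward.

The vehicle is *merged* when $z_n\ge1$ and *in its own lane* when $z_n\le-1$. In either case it is within $r^\eta e^{-2k_w}$ of the corresponding lane center.

**Theorem 2.** *Suppose $|\dot g|\le\bar v$ and $g^*\ge r^\rho+r+2+2C_n\bar v$. Let the ego vehicle (1) start with $p-p_1\in\mathcal B$, all $z_j\le0$ and $z_n\le-1$. Under (5):*

1. *The vehicle is safe for all $t\ge0$, and $u-u_1$ is bounded.*
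2. *It is merged whenever $b\ge\beta$ has held for the preceding $C_n\beta^{-1/(n_o+4)}$ time units. It is in its own lane whenever $b\le-\beta$ has held for that long.*

*Proof.* In the coordinates $z$, the closed loop is exactly (3). Theorem 1 gives item 2) and the boundedness of $z$, and hence of $u-u_1$.

The longitudinal distance to Vehicle 1 exceeds $r^\rho-1\ge r$. The longitudinal distance to Vehicle 2 exceeds $r$ if $g(t)\ge r^\rho+r+1$. Otherwise $g\le g^*-1$, and so $b\le-1/2$, on $[\max(0,t-2C_n),t]$. Then $z_n(t)\le-1$: use item 3) of Theorem 1 if $t\ge2C_n$, and its item 2) if $t<2C_n$. The lateral distance to Vehicle 2 therefore exceeds $r$. ∎

## 4. Optimality of the Design

The main result states that the exponent of Section 3 cannot be improved.

**Theorem 3.** *Let $1\le m\le n$, $q=\lfloor n/m\rfloor$ and $\sigma>0$. There is $k$ such that, for every $L$, there is $\beta_0>0$ with the following property. Every system (2) satisfying Assumption 1 with constants $k,L$ has*

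$$T(\beta)\ge\beta^{-1/q+\sigma}\qquad(0<\beta\le\beta_0).$$

*The bound is witnessed by a solution that stays in $K$, driven by evidence for which $b,\dot b,\ddot b$ have norm at most $\sqrt\beta$.*

Since $\beta_0$ does not depend on the system, retuning the parameters for each $\beta$ does not help while $L$ stays bounded.

**Corollary 1.** *In the merging problem, let Vehicle 1 move at constant speed, and let $y$ be a smooth function of the lateral position. Consider time-invariant controllers with $n_o$ internal states that measure $p-p_1$, $v-v_1$, $g$, $\dot g$ and $\ddot g$. Among smooth closed loops satisfying item 2) of Assumption 1, the optimal reaction exponent is $1/(n_o+4)$. For an opinion dynamics with $n_o\ge1$ states that is driven by the evidence alone and must itself produce the decision, the optimal exponent under the same hypotheses is $1/n_o$.*

*Proof.* Apply Theorem 3 with $m=1$ and $n=n_o+4$ or $n=n_o$. Theorems 2 and 1 attain the exponents, and these designs satisfy the hypotheses by Lemma 1. ∎

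The proof of Theorem 3 uses the following form of time-scale separation. It makes no assumption on the spectrum of the linearization or on the shape of the equilibrium set.

**Theorem 4** (Slow solutions). *Fix positive integers $n,N,M$ and $\gamma\in(0,1/2)$. There is $k$ such that, for every $L\ge1$, there is $\epsilon_0>0$ with the following property.*

*Let $G:\mathbb R^{n+1}\to\mathbb R^n$ and $f_1,\dots,f_N:\mathbb R^{n+1}\to\mathbb R$ have $C^k$ norm at most $L$. Let $K\subset[-L,L]^n$ be compact. For all $\tau\in[0,1]$, suppose that $\|G(\cdot,\tau)\|\ge1/L$ on $\partial K$ and that $\deg(G(\cdot,\tau),\operatorname{int}K,0)\ne0$.*

*If $0<\epsilon\le\epsilon_0$, then for all $\tau\in[0,1]$ outside a set of measure at most $\epsilon^{\gamma/3}$, the equation*

$$\dot x=G(x,\tau+\epsilon t)$$

*has a solution in $K$ on $[0,S]$, where $S=\epsilon^{-1+2\gamma}$, along which the functions $f_i=f_i(x(t),\tau+\epsilon t)$ satisfy*

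$$\Big|\frac{d}{dt}f_i\Big|\le2\epsilon^{1-\gamma}|f_i|+\epsilon^M . \tag{6}$$

*Proof.* Choose an integer $J$ with $\gamma J\ge2n+M+1$, and put

$$\omega=\epsilon^{1-\gamma},\qquad \delta=\epsilon^J,\qquad \kappa=(\omega S)^J=\epsilon^{\gamma J}.$$

Throughout, $k$ is large and $\epsilon$ is small. Constants depend only on $n,N,M,\gamma,L$.

*Step 1: Adding a flag.* Let $\Pi_l$ be the projection of $\mathbb C^n$ onto its first $l$ coordinates. The complex flag manifold is

$$\mathcal F=\{P=(U\Pi_lU^*)_{l=0}^{n}:\ U\text{ unitary}\}.$$

It is a compact smooth real algebraic manifold with Euler characteristic $n!$. With $A=\partial_xG$, append the equations

$$\dot P_l=(I-P_l)AP_l+P_lA^*(I-P_l). \tag{7}$$

They describe a flag of subspaces transported by $\dot\xi=A\xi$, so they are tangent to $\mathcal F$.

Write $w=(x,P)\in\mathcal M=\mathbb R^n\times\mathcal F$. Let $\mathcal G(w,\tau)$ be the combined vector field, and let $\mathcal D=\mathcal G\cdot\nabla_w+\epsilon\partial_\tau$ be the total derivative. Let $\mathcal L$ be the finite list consisting of the real coordinates of $w$, the functions $f_i$ and $\mathcal Df_i$, and

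$$a_l=\operatorname{Re}\operatorname{tr}\big((P_l-P_{l-1})A\big),\qquad l=1,\dots,n.$$

*Step 2: A point with small derivatives.* Apply Lemma 2 in the Appendix to all the functions $\varphi=\mathcal D^jf$ with $f\in\mathcal L$ and $0\le j<J$. For $\tau$ outside a set of measure at most $\epsilon^{\gamma/3}$, it gives a continuous tangent field $V$ on $K\times\mathcal F$ with

$$\|V\|\le\epsilon^{-\gamma},\qquad|\partial_\tau\varphi+\nabla\varphi\cdot V|\le\epsilon^{-\gamma}(|\varphi|+\delta).$$

Fix such a $\tau$, and let $Z$ be any smooth tangent field on $\mathcal F$. The linear homotopy from $\mathcal G-\epsilon V$ to $(G(x,\tau),Z(P))$ has no zero on $\partial K\times\mathcal F$, because $\omega<1/L$. By the product formula and the Poincaré–Hopf theorem, the total index is $n!\deg(G(\cdot,\tau),\operatorname{int}K,0)\ne0$. Hence there is $w_0=(x_0,P^0)$ with $x_0\in\operatorname{int}K$ and

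$$\mathcal G(w_0,\tau)=\epsilon V(w_0).$$

At this point $\mathcal D\varphi=\epsilon(\partial_\tau\varphi+\nabla\varphi\cdot V)$, so $|\mathcal D\varphi|\le\omega(|\varphi|+\delta)$. Since $\omega\le1/2$, induction gives

$$|\mathcal D^jf(w_0,\tau)|\le\omega^j|f(w_0,\tau)|+\delta\qquad(f\in\mathcal L,\ j\le J). \tag{8}$$

Also $\|G(x_0,\tau)\|\le\omega$. As $G$ is Lipschitz, the distance from $x_0$ to $\partial K$ is at least a positive constant.

*Step 3: An approximate solution.* Take the degree-$J$ Taylor polynomial at $t=0$ of the exact solution through $w_0$. By (8) and $\delta\le\omega^J$, it stays within $C\epsilon^\gamma$ of $w_0$ on $[0,S]$, and its $j$th derivative there is $O(\omega^j)$.

Let $\bar w=(\bar x,\bar P)$ be its nearest-point projection onto $\mathcal M$. This curve obeys the same bounds for $j\le J+1$. It has the same derivatives at zero as the exact solution up to order $J$, because that solution lies in $\mathcal M$.

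Let $\varphi$ have bounded $C^J$ norm. By the chain rule, $\varphi(\bar w(t),\tau+\epsilon t)$ has $J$th derivative $O(\omega^J)$, and its lower derivatives at zero are $\mathcal D^j\varphi(w_0,\tau)$. Taylor's theorem, (8) and $\delta S^J\le\kappa$ now give, on $[0,S]$,

$$\|\dot{\bar w}-\mathcal G(\bar w,\tau+\epsilon t)\|\le C\kappa, \tag{9}$$

$$|f(\bar w(t),\tau+\epsilon t)-f(w_0,\tau)|\le2\epsilon^\gamma|f(w_0,\tau)|+C\kappa\qquad(f\in\mathcal L). \tag{10}$$

*Step 4: Inverting the linearization.* Let $A(t)=\partial_xG(\bar x(t),\tau+\epsilon t)$. We claim that $d/dt-A(t)$ has a linear right inverse $\mathcal R$ on $C([0,S],\mathbb R^n)$ with

$$\|\mathcal R\psi\|_\infty\le CS^n\|\psi\|_\infty. \tag{11}$$

Lift $\bar P$ to a $C^1$ unitary path $U$, so that $\bar P_l=U\Pi_lU^*$. Substituting $\xi=U\zeta$ replaces $A$ by $B=U^*AU-U^*\dot U$. We have

$$(I-\Pi_l)\,U^*\dot{\bar P}_lU\,\Pi_l=(I-\Pi_l)\,U^*\dot U\,\Pi_l .$$

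Thus (7) and (9) give $(I-\Pi_l)B\Pi_l=O(\kappa)$ for every $l$. That is, the entries of $B$ below the diagonal are $O(\kappa)$. Since $B+B^*=U^*(A+A^*)U$, the entries above the diagonal are bounded, and $\operatorname{Re}B_{ll}=a_l$.

By (10), each $a_l$ is either at most $C\kappa$ throughout $[0,S]$, or at least $-C\kappa$ throughout. In the first case, solve the scalar equation $\dot\zeta_l=B_{ll}\zeta_l+\psi_l$ forward from $\zeta_l(0)=0$. In the second, solve it backward from $\zeta_l(S)=0$. Either way,

$$\|\zeta_l\|_\infty\le Se^{C\kappa S}\|\psi_l\|_\infty\le2S\|\psi_l\|_\infty .$$

Back substitution gives a right inverse of norm at most $CS^n$ for the upper triangular part. A Neumann series absorbs the remaining entries, since $\kappa S^n\to0$. Transforming back and taking real parts proves (11).

*Step 5: An exact solution.* Seek $x=\bar x+\xi$ with

$$\xi=\mathcal R\big[G(\bar x+\xi,\tau+\epsilon t)-A(t)\xi-\dot{\bar x}\big].$$

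By (9) and (11), the right-hand side has norm at most $C_1S^n\kappa$ at $\xi=0$, for some constant $C_1$. On the ball of radius $2C_1S^n\kappa$, its Lipschitz constant is $O(S^{2n}\kappa)=o(1)$. It therefore has a fixed point with $\|\xi\|_\infty\le C\epsilon^{M+1}$.

The resulting solution stays within $C\epsilon^\gamma$ of $x_0$, and hence in $K$. The functions $f_i$ and $\mathcal Df_i$ do not depend on $P$. Along the solution, (8) and (10) yield

$$|\mathcal Df_i|\le(1+2\epsilon^\gamma)\,\omega\,|f_i(x_0,\tau)|+C\epsilon^{M+1},$$

$$|f_i|\ge(1-2\epsilon^\gamma)\,|f_i(x_0,\tau)|-C\epsilon^{M+1}.$$

Together these give (6). ∎

We can now prove the lower bound. Without evidence, the output and its first $q$ derivatives depend on only $n<m(q+1)$ numbers. Some slow reference motion is therefore incompatible with every state. The neighbor pushes the output weakly toward that reference, and Theorem 4 provides a solution on which the tracking error keeps its sign for a long time.

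*Proof of Theorem 3.* Multiply $F$ and $h$ by cutoffs that equal one on fixed smaller neighborhoods of $K\times\{0\}$ and $K$. After enlarging $L$, the $C^k$ bounds are global. For small $\beta$, this does not affect the solution constructed below.

Choose $\gamma\in(0,1/2)$ with

$$\frac{1-2\gamma}{q+(q+4)\gamma}\ge\frac1q-\sigma .$$

Define $\epsilon$ and $\lambda$ by $\beta=\epsilon^{q+(q+4)\gamma}$ and $\lambda=\epsilon^{q+2\gamma}$. All estimates below are uniform over systems satisfying Assumption 1.

*Step 1: The reference.* Put $\mathcal D_0=F_0\cdot\nabla$ and

$$\Gamma(x)=\big(\epsilon^{-j}\mathcal D_0^jh(x)\big)_{j=0}^q\in\mathbb R^{m(q+1)}.$$

Divide $[-L,L]^n$ into $O(\epsilon^{-\gamma/2})$ boxes of side at most $\epsilon^{\gamma/(2n)}$. If $k$ is large, then on each box $\Gamma$ is within $\epsilon$ of a polynomial map of degree at most $k$.

Let $\mathcal N$ be the $\epsilon^\gamma$-neighborhood of $\Gamma(K)$ in the maximum norm. Since $n<m(q+1)$, Fact B in the Appendix shows that $\mathcal N$ has volume $O(\epsilon^{\gamma/2})$ in any fixed ball.

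Choose $\phi(\tau)=\sum_{j=0}^qc_j\tau^j/j!$, with the $c_j$ independent and uniform in $[-1/16,1/16]^m$. Then $|\phi_i|<1/2$ on $[0,2]$. For each $\tau$, the map from the coefficients to $(\phi^{(j)}(\tau))_{j=0}^q$ preserves volume. By Fubini's theorem, for small $\epsilon$ we can fix $\phi$ so that

$$\big(\phi^{(j)}(\tau)\big)_{j=0}^q\notin\mathcal N \tag{12}$$

for a set of $\tau\in[0,1]$ of measure at least $1/2$.

*Step 2: The evidence.* Let $e=\phi(\tau)-h(x)$, and generate $b$ by

$$\dot\mu=\nu-\mu,\qquad\dot\nu=e-\nu,\qquad b=\lambda\mu .$$

Then $\dot b=\lambda(\nu-\mu)$ and $\ddot b=\lambda(e-2\nu+\mu)$. Together with (2), this defines a $\tau$-dependent vector field $G$ for $(x,\mu,\nu)$. We consider it on

$$K'=K\times[-L-3,L+3]^m\times[-L-2,L+2]^m .$$

On the $\mu$- and $\nu$-faces, the corresponding component of $G$ points inward with size at least one. On $\partial K$, its $x$-component is $F_0+O(\lambda)$. So $G$ is bounded away from zero on $\partial K'$. The linear homotopy to $(F_0(x),-\mu,-\nu)$ shows that its degree is nonzero.

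Let $\mathcal D=G\cdot\nabla+\epsilon\partial_\tau$. The $x$-component of $G$ differs from $F_0$ by $O(\lambda)$ in $C^{k-1}$ near $K'\times[0,2]$. Induction on $j$ therefore gives

$$\mathcal D^je=\epsilon^j\phi^{(j)}(\tau)-\mathcal D_0^jh(x)+O(\lambda)\qquad(0\le j\le q). \tag{13}$$

*Step 3: The slow solution.* Apply Theorem 4 with $M=q+2$ to the components of $\mu$, $\nu$ and $\mathcal D^je$ for $j<q$, after cutting off all data away from $K'\times[0,2]$. These data depend on $\epsilon$, but their norms are uniformly bounded, as that theorem requires. Choose a non-exceptional $\tau$ satisfying (12), and take the corresponding solution.

By (12) and (13), there are $i$ and $j\le q$ such that, at $t=0$,

$$|\mathcal D^je_i|\ge\epsilon^{j+\gamma}-C\lambda\ge\tfrac12\epsilon^{j+\gamma}.$$

Iterating (6) gives $|\mathcal D^je_i|\le(2\epsilon^{1-\gamma})^j|e_i|+2\epsilon^{q+2}$. Hence, for a constant $c>0$,

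$$|e_i(0)|\ge c\,\epsilon^{(q+1)\gamma}.$$

By (6) and Grönwall's inequality,

$$|e_i(t)-e_i(0)|\le C\epsilon^\gamma|e_i(0)|+C\epsilon^{q+1}\qquad(0\le t\le S).$$

Thus $e_i(t)=(1+o(1))e_i(0)$ uniformly on $[0,S]$. Applying (6) to $\dot\nu_i=e_i-\nu_i$, and then to $\dot\mu_i=\nu_i-\mu_i$, gives $\mu_i(t)=(1+o(1))e_i(0)$ as well.

Let $s$ be the sign of $e_i(0)$. For small $\epsilon$, throughout $[0,S]$,

$$sb_i\ge\tfrac c2\,\epsilon^{q+(q+3)\gamma}\ge\beta,\qquad sy_i=s\phi_i-se_i<\tfrac12 .$$

Moreover, $b,\dot b,\ddot b$ are $O(\lambda)=o(\sqrt\beta)$. Therefore $T(\beta)\ge S=\epsilon^{-1+2\gamma}\ge\beta^{-1/q+\sigma}$. ∎

**Remark 1.** Theorem 3 limits guarantees that are uniform over $K$. It does not assert that typical initial states are slow, or that a neighbor can reach the slow state from one prescribed initialization.

## 5. Examples

**The transcritical opinion.** The model of Tang and Xing (2026) has the form $\epsilon_z\dot z=\mu z-z^2$, $\dot\mu=-k_\mu\mu+b$, where $b$ is their saturated input. For $z(0)>0$,

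$$\epsilon_z\ln\frac{z(t)}{z(0)}\le\int_0^t\mu=\frac1{k_\mu}\Big(\int_0^tb+\mu(0)-\mu(t)\Big).$$

Suppose a refusal $b=-1$ lasts for a time $t_0$. Evidence $b=\beta$ then needs time at least $(t_0-O(1))/\beta$ merely to restore $z(0)$, however small $\epsilon_z$ is. This is the familiar delayed loss of stability. It rules out a reaction time independent of the past, which (3) provides with the same number of states.

**Saturated and spiking models.** The two-option networks of Bizyaeva et al. (2023) and the spiking model of Cathcart et al. (2024) are smooth and dissipative, so Theorem 3 applies with any smooth readout. A network with one state per agent, in which each agent must follow its own evidence, needs time $\beta^{-1+o(1)}$ or more for every coupling. The planar spiking model needs at least $\beta^{-1/2+o(1)}$. Adding filters to hold the spikes increases $n$, but the bound remains a power of $\beta$ if the whole system is dissipative.

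**A clock that cannot stop.** The degree condition cannot be dropped. The following system uses the super-regenerative principle of Armstrong (1922). Let $(\varrho,\vartheta)$ be polar coordinates in a plane, and put $\Theta=2\ln(1/\beta)$. Let $\chi\ge0$ be a smooth function on the circle, supported in $[\pi/2,\pi]$, with integral one. Consider

$$\dot\varrho=2-\varrho,\qquad \dot\vartheta=1/\Theta,$$

$$\dot\zeta=\zeta\sin\vartheta+b-\alpha(\zeta/2)\zeta,\qquad \dot y=\chi(\vartheta)(\zeta-y)-\alpha(y/2)y,$$

on the invariant set $K=\{1\le\varrho\le3,\ |\zeta|\le6,\ |y|\le6\}$. Assumption 1 holds uniformly for small $\beta$, except that the degree is zero.

Suppose $b\ge\beta$. While $\zeta\le2$, we have $\dot\zeta\ge\zeta\sin\vartheta+\beta$. Comparison over $\vartheta\in[-\pi,0]$ gives $\zeta\ge\beta/2-6e^{-2\Theta}\ge\beta/4$ at $\vartheta=0$. The next quarter turn has linear gain $e^\Theta=\beta^{-2}$, so $\zeta\ge2$ for $\vartheta\in[\pi/2,\pi]$.

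Hence $y\ge2-8e^{-\Theta}\ge1$ at $\vartheta=\pi$, and later turns preserve $y\ge1$. Negative evidence is symmetric. Thus $T(\beta)\le8\pi\ln(1/\beta)$. This design escapes Theorem 3 because the center of the clock is excluded from the initial states.

## 6. Conclusions

For smooth, time-invariant, dissipative decision systems, the optimal worst-case reaction exponent is $1/\lfloor n/m\rfloor$. A chain of integrators with a common leak attains it, and the physical states of a double-integrator vehicle can serve as stages of the chain while safety is maintained. The analysis assumes exact measurements. It remains open whether the loss $\sigma$ in Theorem 3 can be removed, and how noise and actuator limits change the law.

## Appendix

We use two known facts from semialgebraic geometry.

**Fact A** (definable choice, monotonicity and uniform finiteness; van den Dries, 1998, Chapters 3, 6 and 7). Consider a semialgebraic family of sets $\mathcal Z\subset\mathbb R^D\times\mathbb R$, together with finitely many functions of $(w,\tau)$ that are jointly semialgebraic in $(w,\tau)$ and the parameters. There is a constant $C$, independent of the parameters, such that the projection of $\mathcal Z$ to the $\tau$-axis is a union of at most $C$ points and open intervals with the following property. Over each interval there is a $C^1$ section $(w(\tau),\tau)\in\mathcal Z$ along which each of the functions is monotone.

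**Fact B** (Wongkew, 1993; Yomdin and Comte, 2004, Chapter 5). Let $\Sigma\subset\mathbb R^d$ be the image of a polynomial map of degree at most $k$ in $n<d$ variables. For $0<a\le1$, the $a$-neighborhood of $\Sigma$ meets any ball of radius $R$ in volume at most $C(d,k,R)\,a$. This is the tube bound for algebraic hypersurfaces, since $\Sigma$ lies in the zero set of a nonzero polynomial of degree bounded in terms of $d$ and $k$.

The next lemma is a quantitative Sard-type statement. Its fields play the role of the controlled lifts of stratification theory.

**Lemma 2.** *Let $\mathcal M\subset\mathbb R^D$ be a smooth semialgebraic submanifold that is closed as a subset, and let $X=\mathcal M\cap[-L,L]^D$. Fix $\gamma\in(0,1)$ and positive integers $J,N$. There is $k=k(D,J,\gamma)$ such that the following holds for every $L'$ and all $\epsilon$ below a threshold depending only on $\mathcal M,L,L',J,N,\gamma$.*

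*Let $\varphi_1,\dots,\varphi_N$ have $C^k$ norm at most $L'$ on $[-L,L]^D\times[0,1]$. For all $\tau\in[0,1]$ outside a set of measure at most $\epsilon^{\gamma/3}$, there is a continuous field $V$ on $X$, tangent to $\mathcal M$, such that*

$$\|V\|<\epsilon^{-\gamma},\qquad|\partial_\tau\varphi_i+\nabla\varphi_i\cdot V|<\epsilon^{-\gamma}\big(|\varphi_i|+\epsilon^J\big)\quad(i=1,\dots,N). \tag{14}$$

*Proof.* Put $\Lambda=\epsilon^{-\gamma}$ and $\delta=\epsilon^J$. Divide the domain into $O(\epsilon^{-\gamma/2})$ boxes of side at most $\epsilon^{\gamma/(2D+2)}$. Choose $k$ with $\gamma(k-1)>(2D+2)J$. On each box, $\varphi_i$ is then within $\delta/10$, in $C^1$ norm, of a Taylor polynomial $\hat\varphi_i$ of degree $k-1$.

Call a point $(w,\tau)$ of the box, with $w\in X$, *bad* if no $V\in T_w\mathcal M$ satisfies

$$\|V\|\le\Lambda/2,\qquad|\partial_\tau\hat\varphi_i+\nabla\hat\varphi_i\cdot V|\le(\Lambda/2)(|\hat\varphi_i|+\delta)\quad\text{for all }i. \tag{15}$$

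The bad sets form one semialgebraic family, parametrized by the box, the polynomial coefficients, $\Lambda$ and $\delta$. Apply Fact A to the coordinates of $w$ and the polynomials $\hat\varphi_i$.

Along a section of bad points, the tangent vector $V=w'(\tau)$ must violate (15). Hence

$$\frac\Lambda2<\|w'(\tau)\|+\sum_i\frac{\big|\frac{d}{d\tau}\hat\varphi_i(w(\tau),\tau)\big|}{|\hat\varphi_i(w(\tau),\tau)|+\delta}.$$

The coordinates and the polynomials are bounded and monotone along the section. The integral of the right-hand side is therefore $O(\ln(1/\delta))$, so each interval has length $O(\epsilon^\gamma\ln(1/\epsilon))$. Summing over intervals and boxes, the set of $\tau$ that have a bad point has measure $O(\epsilon^{\gamma/2}\ln(1/\epsilon))$. For small $\epsilon$, this is at most $\epsilon^{\gamma/3}$.

For any other $\tau$, each $w\in X$ has a tangent vector satisfying (15). This vector also satisfies (14), because

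$$|\partial_\tau\varphi_i+\nabla\varphi_i\cdot V|\le\frac\Lambda2\Big(|\varphi_i|+\frac{11\delta}{10}\Big)+\frac\delta{10}\Big(1+\frac\Lambda2\Big)<\Lambda(|\varphi_i|+\delta).$$

The inequalities (14) are strict, so they persist when the vector is projected onto the tangent spaces at nearby points. They are also convex in $V$. A partition of unity on $X$ gives the required continuous field. ∎
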